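\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Phase Retrieval with Generative Priors by Least Squares:\\
Convergence without Initialization at the Optimal Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating phase projected gradient descent recovers a signal in the range of a ReLU generator from
$O(D)$ Gaussian magnitudes, provided that it starts near the signal. Here $D=kd\log n$, where $k$ is the
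latent dimension, $d$ the depth and $n$ the width. We remove the assumption on the starting point. Two
linear least-squares fits over the range of the generator give a valid initialization, simultaneously for
all signals, from $O(D^{3/2})$ measurements. Given a guess whose correlation with the signal is $\alpha$,
logarithmically many fits and $O(D\alpha^{-2/3})$ measurements suffice. Both exponents are optimal among
algorithms that access the generator through polynomially many least-squares fits, projections and
evaluations.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In compressive phase retrieval we wish to find $x^*\in\R^n$ from $m\ll n$ observations
\begin{equation}\label{eq:model}
y_i=|\ip{a_i}{x^*}|+e_i,\qquad i=1,\dots,m.
\end{equation}
The rows $a_i$ of the matrix $A$ are independent $\mathcal N(0,I_n)$ vectors, and $e$ is noise. The error
of an estimate is $\dist(x,x^*)=\min_\pm\norm{x\pm x^*}$. Unmarked norms are Euclidean norms for vectors
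and operator norms for matrices.

A generative prior places $x^*$ in the range $\M=G(\R^k)$ of a neural network. Throughout,
$G:\R^k\to\R^n$ is a composition of $d$ affine maps, each followed by a ReLU (the last ReLU is optional).
All widths, including $k$, are at most $n$, and $n\ge3$. The weights and biases are arbitrary. We write
\[
D=kd\log n .
\]

Hyder, Shah, Hegde and Asif \cite{hyder} proposed two algorithms for this problem. Alternating phase
gradient descent (APGD) repeatedly estimates the signs of $Ax^*$ and solves a linear inverse problem of
the form
\begin{equation}\label{eq:ls}
\min_{x\in\M}\norm{Bx-b}.
\end{equation}
Alternating phase projected gradient descent (APPGD) uses a gradient step and a projection onto $\M$
instead. Their main theorem states that APPGD converges linearly when $m\ge CD$, \emph{if} the starting
point satisfies $\dist(x_0,x^*)\le\delta_0\norm{x^*}$. They do not show how to find such a point, and this
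was later singled out as a main obstacle \cite{lgs}. We ask how many measurements are needed when no such
point is supplied and we can solve only linear problems of the form \eqref{eq:ls}.

\subsection{Our contributions}

Suppose that we may solve about $2^q$ problems of the form \eqref{eq:ls}, and that we have a guess whose
correlation with $x^*$ is $\alpha\ge0$. We show that, up to logarithmic factors, the answer is
\begin{equation}\label{eq:answer}
m\;\approx\;D\,\min\bigl\{\alpha^{-2/3},\ \sqrt{D/q}\bigr\}.
\end{equation}

Theorem~\ref{thm:upper} is the upper bound. With no guess and $m\ge CD^{3/2}$, two least-squares fits
followed by APPGD give linear convergence at any prescribed rate. The guarantee holds for all $x^*\in\M$ at
once, tolerates small adversarial noise, and needs the fits only up to a constant factor. With a guess,
$m\ge CD\alpha^{-2/3}$ suffices. A fixed starting point as in \cite{hyder} has
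$\alpha\ge\sqrt{1-\delta_0^2}$, so we keep their sample size $O(D)$ for every $\delta_0<1$, with a constant
of order $(1-\delta_0)^{-1/3}$.

Theorem~\ref{thm:lower} is the lower bound. It holds without noise, for arbitrary adaptive choices of
$(B,b)$, and with no limit on computation. It matches \eqref{eq:answer} in each of $k,d,\alpha,q$, up to
logarithmic factors, when $n$ is a fixed power of $kd$, $\alpha\lesssim1/\log(kd)$ and
$q\lesssim k/\log k$.

As in \cite{hyder}, these results are relative to a solver, and we do not claim that \eqref{eq:ls} is
tractable for every network. Our fits use an ill-conditioned matrix $B$ and ask more of the solver than a
projection does. The remark at the end of the paper explains why projections would not be enough. We treat
real measurements only.

\subsection{Prior work}

Generative priors for linear measurements were introduced by Bora et al.\ \cite{bora}, and Shah and Hegde
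\cite{shah} analyzed projected gradient descent for them. For phase retrieval, Hand, Leong and Voroninski
\cite{hand} proved that the landscape is favorable for expansive networks with Gaussian weights.

For general networks, two results on initialization are closest to ours. Liu, Ghosh and Scarlett \cite{lgs}
showed that the global maximizer of a data-dependent quadratic form over the \emph{normalized} range is a
good initial point for a fixed signal, from roughly $D$ measurements. This is a constrained eigenvector
problem, and they leave open how to solve it. Theorem~\ref{thm:lower} shows that black-box methods built on
\eqref{eq:ls} cannot reach that sample size. The projected power method \cite{gpca,lwl} assumes a guess of
constant correlation $\alpha$. Its error bound \cite[Theorem~1]{lwl} is informative only when
$m\gtrsim D\alpha^{-2}$, compared with $D\alpha^{-2/3}$ here. We know of no earlier guarantee for arbitrary
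ReLU generators that uses only \eqref{eq:ls}, no guess, and a number of measurements polynomial in $D$.

Several ingredients are borrowed. The null vector method \cite{null} and the orthogonality-promoting
initializer \cite{taf} use the weakest measurements to set up an eigenvector problem. Anchor vectors come
from convex phase retrieval \cite{bahmani,phasemax}. Fixing one coordinate is known to turn sparse PCA into
sparse regression \cite{bpp,bdt,kkmr}, and our anchors play the role of that coordinate. The local
contraction in Lemma~\ref{lem:local} is sketched in \cite{hyder} and follows arguments for structured phase
retrieval \cite{jagatap,solt}; see \cite{chenmaleki} for uniform results in the sparse case. We prove it
for completeness. The tools behind the lower bound are credited in Section~\ref{sec:lower}.

\section{Algorithm}

The set $\M$ is a finite union of polyhedra, so the minimum in \eqref{eq:ls} is attained. A
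\emph{$\kappa$-approximate solver} returns $x\in\M$ whose residual $\norm{Bx-b}$ is at most $\kappa$ times
the minimum. We write $\mathcal P_G$ for an exact projection onto $\M$, and set $\sign(0)=1$. The algorithm
uses
\[
\Delta=\frac{D+k\log m}{m},\qquad r=\lceil C_1m\Delta\rceil,\qquad \tau=\frac rm,
\]
where $C_1$ is an absolute constant, together with an integer $1\le q\le k$ and a constant
$\varepsilon\in(0,1)$.

\subsection{Selection step}

Let $I$ index the $r$ smallest entries of $y$, and let $A_I$ consist of the corresponding rows. These rows
are nearly orthogonal to $x^*$. Hence $A_Ix^*\approx0$ is a linear system that does not depend on the
missing signs.

\subsection{Anchoring step}

This system does not distinguish $x^*$ from $0$. We add one equation $\ip gx=b$, called an \emph{anchor},
and solve
\begin{equation}\label{eq:init}
\min_{x\in\M}\ \Bigl(\tfrac1r\norm{A_Ix}^2+(\ip gx-b)^2\Bigr)^{1/2}.
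\end{equation}
Let $J$ index the $q$ largest entries of $y$. We try the $2^q$ anchors
\begin{equation}\label{eq:cold}
g=\frac1{\sqrt{qr}}\sum_{i\in J}\sigma_ia_i,\qquad b=\frac1{\sqrt{qr}}\sum_{i\in J}y_i,\qquad
\sigma\in\{\pm1\}^J .
\end{equation}
For $q=1$, problem \eqref{eq:init} is the APGD update on $r+1$ measurements, with the $r$ small amplitudes
rounded to zero.

If a unit vector $u$ is available as a guess, put
\[
\bar y=\frac{\norm y}{\sqrt m},\qquad h=\frac1mA^T\bigl(y\odot\sign(Au)\bigr),\qquad
g^\circ=\frac h{\bar y}-\frac2\pi u .
\]
We then also try the $O(\varepsilon^{-1}\log m)$ anchors
\begin{equation}\label{eq:warm}
g=\frac{g^\circ}{\lambda+\sqrt\Delta},\qquad b=\frac{\pm\lambda\bar y}{\lambda+\sqrt\Delta},\qquad
\lambda\in\{2(1+\varepsilon)^{-j}:j=0,1,\dots\}\cap[1/m,2].
\end{equation}

\subsection{Descent step}

We run APPGD from each solution of \eqref{eq:init} and keep the result that fits the data best. The
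comparison is made at the end because $\M$ may contain points close to $-x^*$ without containing $-x^*$.

\begin{algorithm}[h]
\caption{Anchored APPGD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $y,A,G,T,q$, and optionally $u$. \textbf{Output:} $\widehat x$.
\For{each anchor $(g,b)$ in \eqref{eq:cold} and, if $u$ is given, in \eqref{eq:warm}}
\State $x_0\gets$ a $\kappa$-approximate solution of \eqref{eq:init}
\For{$t=0,\dots,T-1$}
\State $x_{t+1}\gets\mathcal P_G\bigl(x_t+\frac1mA^T(y\odot\sign(Ax_t)-Ax_t)\bigr)$
\EndFor
\EndFor
\State $\widehat x\gets$ the final iterate $x_T$ with the smallest $\norm{\,|Ax_T|-y}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Here is why the exponents arise. Let $\norm{x^*}=1$. The weak rows give $x^*$ a residual of order
$\tau\approx D/m$. A competitor can instead satisfy the anchor by moving orthogonally to $x^*$, at a cost
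comparable to the distance moved. A single row $a_i$ has inner product at most about $\sqrt D$ with any
relevant unit direction, so the competitor must move by $D^{-1/2}$. Thus $x^*$ wins when
$D/m\ll D^{-1/2}$. For the anchor $g^\circ$ the distance is about $\alpha\sqrt{m/D}$, which gives
$m\gg D\alpha^{-2/3}$.

We say that Algorithm~\ref{alg} \emph{succeeds} if one of its runs satisfies
\begin{equation}\label{eq:contract}
\norm{x_{t+1}-x^*}\le\rho\norm{x_t-x^*}+4\norm e/\sqrt m\qquad\text{for all }t\ge0,
\end{equation}
and its output satisfies
\begin{equation}\label{eq:final}
\dist(\widehat x,x^*)\le\rho^T\norm{x^*}+C\norm e/\sqrt m .
\end{equation}
We call $(x^*,e)$ \emph{admissible} if $x^*\in\M\setminus\{0\}$ and $\norm e_\infty\le(D/m)\norm{x^*}$.

\begin{theorem}\label{thm:upper}
Fix $\rho\in(0,1)$ and $\kappa\ge1$. There are absolute constants $C_1,c>0$, and constants $\varepsilon,C$
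depending only on $\rho$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] If $m\ge CD^{3/2}/\sqrt q$, then with probability at least $1-e^{-D}$,
Algorithm~\ref{alg} succeeds on all admissible pairs simultaneously. No guess is needed.
\item[(ii)] Fix an admissible pair and a unit vector $u$, independently of $A$, with
$\alpha=|\ip u{x^*}|/\norm{x^*}>0$. If $m\ge CD\alpha^{-2/3}$, then Algorithm~\ref{alg} succeeds with
probability at least $1-3e^{-D}-2e^{-c\alpha^2m}$.
\end{enumerate}
\end{theorem}

If $\alpha<D^{-3/4}$, then (ii) follows from (i). We therefore assume $\alpha\ge D^{-3/4}$ in (ii). In this
range $\alpha^2m\ge CD\alpha^{4/3}\ge C$.

\begin{proof}
After rescaling $G$, $x^*$ and $e$, we may assume $\norm{x^*}=1$, so that $\norm e_\infty\le\Delta$. We
first check that for any $\eta>0$, a large enough $C$ gives
\begin{equation}\label{eq:small}
\Delta\le\eta\ \text{ and }\ m\Delta^3\le\eta q\quad\text{in case (i)},\qquad
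\Delta\le\eta\alpha^{2/3}\quad\text{in case (ii)}.
\end{equation}
Both $\Delta$ and $m\Delta^3$ decrease in $m$ for $m\ge3$, so it is enough to consider the threshold value
of $m$, which is at most $CD^{3/2}$. There $m\Delta\le(6+\log C)D$, because $\log D\le3d\log n$. This gives
\eqref{eq:small}.

We use Lemmas~\ref{lem:events}--\ref{lem:local} below. Take $\delta=\delta(\rho)$ from
Lemma~\ref{lem:local}. Choose $\varepsilon$ small in terms of $\delta$ and $\kappa$, and then choose $\eta$
small. With the stated probability, Lemma~\ref{lem:exists} provides a good anchor. By
Lemma~\ref{lem:anchor}, its run starts with $\norm{x_0-x^*}\le\delta$. Since
$4\norm e/\sqrt m\le4\Delta\le(1-\rho)\delta$, Lemma~\ref{lem:local} and induction keep this run within
$\delta$ of $x^*$ and give \eqref{eq:contract}.

It remains to justify line 8. Put $v_\pm=\widehat x\pm x^*$. For every $a$,
\[
\bigl||\ip a{\widehat x}|-|\ip a{x^*}|\bigr|=\min_\pm|\ip a{v_\pm}| .
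\]
The set of $a$ with $|\ip a{v_\pm}|\ge\norm{v_\pm}/4$ for both signs has Gaussian measure at least $1/2$.
By \eqref{eq:count} it contains at least $m/4$ rows. If $x_T$ ends the good run, then
\[
\tfrac18\sqrt m\,\dist(\widehat x,x^*)\le\norm{\,|A\widehat x|-y}+\norm e
\le\norm{\,|Ax_T|-y}+\norm e\le2\sqrt m\norm{x_T-x^*}+2\norm e .
\]
Iterating \eqref{eq:contract} and using $\delta\le1/16$ gives \eqref{eq:final}.
\end{proof}

We now prove the lemmas. As in \cite{bora}, on a region where the earlier layers are affine, the next layer
has at most $(n+1)^k$ activation patterns. Hence $\M$ lies in a union of at most $(n+1)^{kd}\le e^{2D}$
subspaces of dimension at most $k+1$. Let $\V$ be the family of sums of three of them. Then
$|\V|\le e^{6D}$, every $V\in\V$ has dimension at most $6k$, and any three points of $\M$ lie in one
$V\in\V$. Let $P$ be the standard Gaussian measure and $P_m$ the empirical measure of the rows.

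\begin{lemma}\label{lem:events}
There is an absolute $C_0\ge1$ such that, if $\Delta\le1$, the following hold with probability at least
$1-e^{-D}$ for all $V\in\V$ and all unit $v,w\in V$.
\begin{enumerate}
\item[(a)] $|\frac1m\ip{Av}{Aw}-\ip vw|\le C_0\sqrt\Delta$.
\item[(b)] $\norm{A_Sv}^2\le C_0\bigl(D+|S|\log(em/|S|)\bigr)$ for every nonempty set $S$ of rows.
\item[(c)] $|P_m(E)-P(E)|\le C_0(\sqrt{P(E)\Delta}+\Delta)$ for every Boolean combination $E$ of four
affine half-spaces with normals in $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Z$ is a standard Gaussian $j\times l$ matrix, then $|\norm{Zv}-\sqrt j|\le\sqrt l+t$ for all unit $v$,
except with probability $2e^{-t^2/2}$ \cite[Corollary~5.35]{vershynin}. For (a), take $t^2$ to be a large
multiple of $D$, take a union bound over $\V$, and use that the norm of a symmetric operator is determined
by its quadratic form. For (b), take $t^2$ to be a large multiple of $D+j\log(em/j)$, and also sum over $j$
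and the at most $(em/j)^j$ sets of size $j$.

For (c) we use the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{bbl}. If a class of sets
induces at most $N$ patterns on any $2m$ points, then with probability at least $1-2\beta$ all its members
satisfy
\[
|P_m(E)-P(E)|\le2\sqrt{\max\{P(E),P_m(E)\}\log(4N/\beta)/m}.
\]
By Sauer's lemma we may take $N=e^{6D}2^{16}(2m+1)^{4(6k+1)}$. With $\beta=e^{-D}/6$ we have
$\log(4N/\beta)=O(m\Delta)$. Solving the resulting quadratic inequality gives (c).
\end{proof}

For the rest of this section we work on this event, with $\norm{x^*}=1$ and with $\eta$ in
\eqref{eq:small} sufficiently small. Set $C_1=512C_0^2$. Then $C_1\Delta\le\tau\le2C_1\Delta\le1/4$, and
for the sets in (c),
\begin{equation}\label{eq:count}
P(E)\ge\tau/32\quad\Longrightarrow\quad\tfrac12P(E)\le P_m(E)\le2P(E).
\end{equation}

\begin{lemma}\label{lem:weak}
We have $\norm{A_Ix^*}\le5\tau\sqrt r$. If $x^*,w\in V\in\V$ and $w\perp x^*$, then
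$\norm{A_Iw}\ge\sqrt r\norm w/8$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, the slab $|\ip a{x^*}|\le t$ has measure between $t/2$ and $t$. By \eqref{eq:count}, at
least $r$ rows satisfy $|\ip{a_i}{x^*}|\le4\tau$. Hence $|\ip{a_i}{x^*}|\le4\tau+2\Delta\le5\tau$ for all
$i\in I$, which proves the first claim.

Suppose $|\ip{a_i}{x^*}|\le\tau/4$. Every $j$ with $y_j\le y_i$ has
$|\ip{a_j}{x^*}|\le\tau/4+2\Delta\le\tau/2$. By \eqref{eq:count} there are at most $r$ such $j$, including
$i$, so $i\in I$. For unit $w\perp x^*$, the set $\{a:|\ip a{x^*}|\le\tau/4,\ |\ip aw|\ge1\}$ has measure
at least $\tau/32$. It therefore contains at least $r/64$ rows, all indexed by $I$.
\end{proof}

Let $L\ge1$ be an absolute constant, fixed in Lemma~\ref{lem:exists}. An anchor $(g,b)$ is \emph{good} if,
with $\gamma=\ip g{x^*}$,
\begin{equation}\label{eq:good}
|\ip gv|\le L\norm v\ \text{ for all }v\in V\in\V,\qquad
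|b-\gamma|\le\varepsilon|\gamma|,\qquad \tau\le\varepsilon|\gamma| .
\end{equation}

\begin{lemma}\label{lem:anchor}
If the anchor is good and $\varepsilon\le1/(80L)$, then every $\kappa$-approximate solution $x_0$ of
\eqref{eq:init} satisfies $\norm{x_0-x^*}\le2500L\kappa\varepsilon$.
\end{lemma}

\begin{proof}
The residual of $x^*$ is at most $5\tau+\varepsilon|\gamma|\le6\varepsilon|\gamma|$. By the triangle
inequality, both $\norm{A_I(x_0-x^*)}/\sqrt r$ and $|\ip g{x_0-x^*}|$ are at most
$R=12\kappa\varepsilon|\gamma|$. Write $x_0-x^*=\beta x^*+w$ with $w\perp x^*$. Lemma~\ref{lem:weak} gives
$\norm w\le8R+40\tau|\beta|$. Therefore
\[
|\beta||\gamma|\le R+L\norm w\le9LR+40L\varepsilon|\gamma||\beta| .
\]
The last term is at most $|\beta||\gamma|/2$, so $|\beta|\le216L\kappa\varepsilon$. Since $|\gamma|\le L$
and $\tau\le1/4$, we also get $\norm w\le96L\kappa\varepsilon+10|\beta|$.
\end{proof}

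\begin{lemma}\label{lem:exists}
In case (i), one of the anchors \eqref{eq:cold} is good. In case (ii), one of the anchors \eqref{eq:warm}
is good, outside a further event of probability at most $2e^{-D}+2e^{-c\alpha^2m}$.
\end{lemma}

\begin{proof}
\emph{Case (i).} Take $\sigma_i=\sign\ip{a_i}{x^*}$. For unit $v\in V\in\V$, Lemma~\ref{lem:events}(b) and
$q\le k$ give
\[
\ip gv^2\le\norm{A_Jv}^2/r\le2C_0m\Delta/r\le1 .
\]
By \eqref{eq:count}, at least $m/8\ge q$ rows have $|\ip{a_i}{x^*}|\ge1$. Hence
$|\ip{a_i}{x^*}|\ge1-2\Delta\ge1/2$ on $J$. It follows that $\gamma\ge\frac12\sqrt{q/r}$ and
$|b-\gamma|\le2\Delta\gamma\le\varepsilon\gamma$. Finally, by \eqref{eq:small},
\[
\tau^2/\gamma^2\le4m\tau^3/q\le32C_1^3\eta\le\varepsilon^2 .
\]

\emph{Case (ii).} Replacing $u$ by $-u$ almost surely changes only the sign of $g^\circ$, and
\eqref{eq:good} is invariant under $(g,b)\mapsto(-g,-b)$. So assume $\ip u{x^*}=\alpha$. Let $\bar e$ be
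the average of the $e_i$. Gaussian integration by parts gives
\[
\E h=\tfrac2\pi\bigl(\arcsin(\alpha)\,x^*+\sqrt{1-\alpha^2}\,u\bigr)+\sqrt{2/\pi}\,\bar e\,u .
\]
For a fixed unit $v$, $\ip hv$ is an average of independent variables with bounded subexponential norm. By
Bernstein's inequality, $|\ip{h-\E h}v|>t$ has probability at most $2e^{-c'mt^2}$ for $t\le1$. Apply this
to $v=x^*$, and to a $\frac12$-net of size at most $5^{6k}$ in the unit sphere of each $V\in\V$. Outside an
event of the stated probability,
\[
|\ip{h-\E h}{x^*}|\le\alpha/20,\qquad |\ip{h-\E h}v|=O(\sqrt\Delta)\quad\text{for all unit }v\in V\in\V .
\]
Lemma~\ref{lem:events}(a) gives $|\bar y-1|=O(\sqrt\Delta)\le0.01$. Now
\[
\bar y\,g^\circ=\tfrac2\pi\bigl(\arcsin(\alpha)\,x^*+(\sqrt{1-\alpha^2}-\bar y)\,u\bigr)
+\sqrt{2/\pi}\,\bar e\,u+(h-\E h).
\]
Thus $|\ip{g^\circ}v|=O(\alpha+\sqrt\Delta)$ for the same $v$, with an absolute implied constant.

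The function $\arcsin\alpha+\alpha\sqrt{1-\alpha^2}$ is concave on $[0,1]$, so it is at least
$\pi\alpha/2$. For $\gamma^\circ=\ip{g^\circ}{x^*}$ we obtain
\[
\bar y\gamma^\circ\ge\alpha\bigl(1-\tfrac2\pi\bar y-\Delta-\tfrac1{20}\bigr).
\]
Also $\gamma^\circ\le\norm{Ax^*}/\sqrt m$ by Cauchy--Schwarz. Hence $\alpha/4\le\gamma^\circ/\bar y\le2$.
Since $\alpha/8\ge1/m$, the grid contains $\lambda\ge\alpha/8$ with
$\lambda\bar y\le\gamma^\circ\le(1+\varepsilon)\lambda\bar y$. The anchor with this $\lambda$ and the plus
sign satisfies the first two conditions in \eqref{eq:good}, for an absolute $L$. Moreover,
\[
\gamma\ge\frac{0.99\lambda}{\lambda+\sqrt\Delta}\ge\frac1{20}\min\{1,\alpha/\sqrt\Delta\}.
\]
By \eqref{eq:small}, $\tau/\gamma\le40C_1\max\{\Delta,\Delta^{3/2}/\alpha\}\le40C_1\eta\le\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:local}
There is $\delta=\delta(\rho)\in(0,1/16]$ such that, if $\Delta\le\delta$, $x_t\in\M$ and
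$\norm{x_t-x^*}\le\delta$, then the inequality in \eqref{eq:contract} holds at step $t$.
\end{lemma}

\begin{proof}
Let $z=x_t-x^*$ and $\sigma=\sign(Ax_t)$, and let $S$ index the entries where $\sigma$ differs from
$\sign(Ax^*)$. These rows lie in a double wedge of measure at most $\arcsin(\delta)/\pi\le\delta/2$. By
Lemma~\ref{lem:events}(c), $|S|\le\theta m$ with $\theta=3C_0\delta\le1$. We have
$y\odot\sigma=Ax^*+f+e\odot\sigma$, where $f$ is supported on $S$, and
$|f_i|=2|\ip{a_i}{x^*}|\le2|\ip{a_i}z|$ there.

Let $w$ be the point projected in line 5, and let $v=x_{t+1}-x^*$. Expanding
$\norm{x_{t+1}-w}^2\le\norm{x^*-w}^2$ gives $\norm v^2\le2\ip v{w-x^*}$. The vectors $v$ and $z$ lie in a
common $V\in\V$, so Lemma~\ref{lem:events}(a,b) yields
\begin{align*}
\ip v{w-x^*}&\le\bigl|\ip vz-\tfrac1m\ip{Av}{Az}\bigr|+\tfrac2m\norm{A_Sv}\norm{A_Sz}
+\tfrac1m\norm{Av}\norm e\\
&\le C_0\bigl(\sqrt\Delta+2\Delta+2\theta(1+\log\tfrac1\theta)\bigr)\norm v\norm z
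+2\norm v\norm e/\sqrt m .
\end{align*}
The coefficient of $\norm v\norm z$ is at most $\rho/2$ when $\delta$ is small.
\end{proof}

\section{Models and Lower Bounds}\label{sec:lower}

A \emph{black-box algorithm} receives $A$, $y$ and a guess $u$, and may use randomness and unlimited
computation. It does not see the weights of $G$. It makes adaptive queries of two kinds: it may evaluate
$G$ at a latent point, or it may submit any $(B,b)$ and receive a latent code of an exact minimizer of
\eqref{eq:ls}. The solver decides how to break ties. Projections are the case $B=I_n$, so APGD, APPGD and
Algorithm~\ref{alg} are all of this type.

\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ with the following property. Let $k,d\ge3$, $K=kd$, $n\ge K^{26}$,
$0\le\alpha\le c/\log K$ and $1\le q\le ck/\log k$. Suppose that
\begin{equation}\label{eq:few}
m\le cK\min\bigl\{\alpha^{-2/3},\ \sqrt{K/(q\log K)}\bigr\}.
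\end{equation}
For every black-box algorithm making at most $2^q$ queries, there are a bias-free generator with parameters
$k,d,n$, an exact solver, a nonzero $x^*\in\M$ and a unit $u\in\M$ with $\ip u{x^*}\ge\alpha\norm{x^*}$,
such that from $y=|Ax^*|$ the algorithm outputs $\widehat x$ with
\[
\dist(\widehat x,x^*)\ge\norm{x^*}/2
\]
with probability at least $0.9$.
\end{theorem}

For $n=K^{26}$ we have $D=26K\log K$. The sample sizes in Theorems~\ref{thm:upper} and~\ref{thm:lower} then
differ by a factor $O(\log^2K)$. We have not optimized the exponent $26$.

The idea is to hide the signal on a random ray, next to a fixed cone that approximates all vectors with
about $K$ nonzero entries. With too few measurements, the fixed cone fits every query at least as well as
the ray does. The condition on $q$ forces $k$ to be large when $c$ is small. Below, $o(1)$ refers to
$k\to\infty$, uniformly in the other parameters.

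\subsection{The generator}

The construction combines ReLU networks that generate sparse vectors \cite{kamath} with iterated sawtooth
maps \cite{telgarsky}. Put
\[
p=K^4,\qquad \ell=\lfloor k/3\rfloor-1,\qquad s=2\ell(d-2)\in[K/5,K].
\]
Let $u$ be the first coordinate vector of $\R^n$, and identify $\R^p$ with the span of the next $p$.

Let $X\subset\R^p$ be the set of $1$-sparse vectors of norm at most $1$. Let $\phi:\R\to X$ vanish outside
$[0,1]$ and traverse each of the $2p$ arms of $X$, out and back, at speed $4p$. Let $\psi:\R\to[0,1]$ be
continuous, be constant on each side of $[0,1]$, and map each of $N=4p^6$ equal subintervals of $[0,1]$
affinely onto $[0,1]$. These are one-hidden-layer ReLU networks with at most $4p+1$ and $N+1$ units. With
$\psi^j$ denoting the $j$th iterate, define for $z\in\R^{3\ell}$
\[
F(z)=\sum_{i=1}^{\ell}\sum_{j=0}^{d-3}\bigl[\phi(\psi^j(z_i))-\phi(\psi^j(z_{\ell+i}))\bigr]
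+\sum_{i=1}^{\ell}\phi(z_{2\ell+i}).
\]
This bounded function is computed by $d-2$ hidden layers that carry the running sum. Its range is
symmetric, so $\M_0=\{tF(z):t\ge0,\ z\in\R^{3\ell}\}$ is a union of lines through the origin.

Given $t_0,\dots,t_{d-3}\in[0,1]$, backward induction on $j$ gives a scalar $z$ with
$|\psi^j(z)-t_j|\le1/N$ for all $j$. Hence the $s$ terms of the double sum can simultaneously approximate
any $s$ points of $X$, each to within $p^{-5}$. This proves:
\begin{quote}
(P) For every unit $s$-sparse $x\in\R^p$ there is $x'$ with $\norm{x'-x}\le p^{-4}$ such that
$x'+w\in\M_0$ for every $\ell$-sparse $w$ with $\norm w_\infty\le1$.
\end{quote}

For $\xi\in\R^p$, $\theta\in[0,1]$ and $\omega=2^{-q}/200$, define
\[
G(z,z_0,t,t')=z_0u+t_+F(z/t)+\bigl(\omega(-t)_+-|t'-\theta t|\bigr)_+\,\xi ,
\]
where the middle term is $0$ for $t\le0$. The first hidden layer computes $t_+$, $(-t)_+$ and the two ReLUs
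that form $|t'-\theta t|$, and passes on the other inputs. The next $d-2$ layers run the network for $F$
with every bias multiplied by $t_+$. This gives $tF(z/t)$ for $t>0$. It gives $0$ when $t_+=0$, by
continuity and because $F$ is bounded. The coefficient of $\xi$ is computed in the second layer and carried
along.

Thus $G$ is bias-free, with $d$ affine maps, $3\ell+3\le k$ inputs (any others are ignored), and hidden
widths at most $K^2p^6\le n$. Its range is
\[
\M=\R u+(\M_0\cup\R_{\ge0}\,\xi).
\]
We take $x^*=2\alpha u+\xi/\sqrt p\in\M$.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\xi\sim\mathcal N(0,I_p)$ and $\theta$ uniformly from $[0,1]$, independently of each other and of
$A$.

\emph{Step 1: a reference run.} Let $G^\circ$ be the generator obtained by replacing $\xi$ with $0$. Fix a
measurable exact solver for $G^\circ$ that returns codes with $t\ge0$, where $G=G^\circ$. The solver for
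$G$ returns the same code whenever that code is still optimal. Run the algorithm on $(A,y,u)$, answering
its queries from $G^\circ$. The queries and the output $\widehat x^\circ$ of this run depend only on the
\emph{data}, by which we mean $A$, $y$ and the algorithm's random seed. Call a query \emph{revealing} if
its answer for $G$ differs. If no query is revealing, the true output is $\widehat x^\circ$.

Given the data, an evaluation is revealing only if $t<0$ and $|t'/t-\theta|<\omega$. This has probability
at most $2^{-q}/100$.

For a query $(B,b)$, let $\Pi$ be the orthogonal projector onto $(Bu)^\perp$. Let $\tilde B$ be the
restriction of $\Pi B$ to $\R^p$, and let $\tilde b=\Pi b$. Then
$\min_{z_0}\norm{B(z_0u+x)-b}=\norm{\tilde Bx-\tilde b}$. Put
$R=\min_{x\in\M_0}\norm{\tilde Bx-\tilde b}\le\norm{\tilde b}$, and define a symmetric matrix $Q$ by
\[
x^TQx=(\norm{\tilde b}^2-R^2)\norm{\tilde Bx}^2-\ip{\tilde Bx}{\tilde b}^2 .
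\]
The line through $x$ contains a point with residual below $R$ exactly when $x^TQx<0$. So $x^TQx\ge0$ on
$\M_0$, and a revealing query has $\xi^TQ\xi<0$. The matrix $Q$ is determined by the data and has at most
one negative eigenvalue. If it has none, the query is not revealing. Otherwise we scale that eigenvalue to
$-1$, with unit eigenvector $v$. By Lemma~\ref{lem:spectral} below, a revealing query satisfies
\begin{equation}\label{eq:reveal}
\Lambda\,\xi^TW\xi<\ip v\xi^2 ,
\end{equation}
where $0\preceq W\preceq I_p$, $\tr W\ge j$, and $(\Lambda,j)$ is $(1,s/2)$ or $(p,\ell)$. All of
$v,W,\Lambda,j$ are determined by the data.

\emph{Step 2: the posterior of $\xi$.} Let $A'$ consist of the $p$ columns of $A$ that act on $\R^p$. Put
$\Gamma=A'A'^T/p$ and $H=A'^T\Gamma^{-1}/\sqrt p$, so that $H^TH=\Gamma^{-1}$. Given $A$,
\[
\xi=H\zeta+\xi_\perp,\qquad y_i=|\beta_i+\zeta_i|,\qquad \beta_i=2\alpha\ip{a_i}u ,
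\]
where $\zeta\sim\mathcal N(0,\Gamma)$ and $\xi_\perp$ is an independent standard Gaussian vector in
$\ker A'$.

Since $m\le K^{3/2}$, we have $\E\norm{\Gamma-I_m}_F^2=(m^2+m)/p\le2/K$. Thus
$\norm{\Gamma-I_m}_F\le K^{-1/4}$ with probability $1-o(1)$. On that event the Kullback--Leibler divergence
of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I_m)$ is at most $\norm{\Gamma-I_m}_F^2$. By Pinsker's
inequality, taking $\zeta\sim\mathcal N(0,I_m)$ instead changes all probabilities by $o(1)$. We use this
modified law until the last paragraph of the proof.

Given the data, we now have $\zeta_i=\sigma_iy_i-\beta_i$, where the $\sigma_i$ are independent signs with
means $\tanh(\beta_iy_i)$. The conditional mean $\mu_i$ of $\zeta_i$ satisfies
$|\mu_i|\le|\beta_i|(1+y_i^2)$, so $\E\norm\mu^2=O(\alpha^2m)$. Each $y_i$ is the absolute value of a
centered Gaussian with variance in $[1,2]$, so $\Pr(y_i<t)\le t$. Put $\tau_j=\min\{1,j/(200m)\}$. By
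Markov's inequality and Gaussian tail bounds, with probability at least $0.97-o(1)$ the data satisfy all of
the following:
\begin{itemize}
\item the singular values of $H$ lie in $[0.9,1.1]$, and $\norm\mu^2=O(\alpha^2m)$;
\item all $y_i$ and $|\ip{a_i}u|$ are at most $4\sqrt{\log K}$, and hence $|\beta_iy_i|\le1$;
\item for each $j\in\{s/2,\ell\}$, the set $S_j=\{i:y_i<\tau_j\}$ has at most $j/2$ elements.
\end{itemize}
We condition on such data.

\emph{Step 3: the two sides of \eqref{eq:reveal}.} The variable $\ip v\xi$ has mean $O(\alpha\sqrt m)$. By
Hoeffding's lemma it is subgaussian about its mean, with variance proxy $O(\log K)$. So for an absolute
$C_2$, except with probability $2^{-q}/100$,
\begin{equation}\label{eq:right}
\ip v\xi^2\le C_2(\alpha^2m+q\log K).
\end{equation}
By \eqref{eq:few} and the bound on $q$, each of $\alpha^2m$ and $q\log K$ is at most
$c\min\{K,K^3/m^2\}$.

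For the other side we use a small-ball inequality of Rudelson and Vershynin \cite[Corollary~2.4]{rv}. If
$Z$ has independent centered coordinates of unit variance and bounded subgaussian norm, then for every
matrix $M\ne0$ and vector $w$,
\begin{equation}\label{eq:rv}
\Pr\bigl(\norm{MZ-w}<\tfrac12\norm M_F\bigr)\le2\exp\bigl(-c_1\norm M_F^2/\norm M^2\bigr),
\end{equation}
where $c_1>0$ depends only on the subgaussian bound.

Condition also on the signs $\sigma_i$ with $i\in S_j$. For $i\notin S_j$, the variable $\zeta_i$ has
standard deviation $y_i/\cosh(\beta_iy_i)\ge0.6\tau_j$, and its standardization is bounded by $4$. Collect
these standardized variables and the coordinates of $\xi_\perp$ in an orthonormal basis of $\ker A'$ into a
vector $Z$. Then $\xi=\xi_0+YZ$, with $\xi_0$ and $Y$ fixed. The range of $H$ is orthogonal to $\ker A'$,
so $Y$ has $p-|S_j|$ singular values, all at least $\tau_j/2$. Hence $YY^T\succeq(\tau_j^2/4)\Pi'$ for an
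orthogonal projector $\Pi'$ of corank at most $j/2$.

The eigenvalues of $W^{1/2}\Pi'W^{1/2}$ lie in $[0,1]$ and sum to at least $j/2$. By monotonicity of
eigenvalues, the singular values $\nu_i$ of $W^{1/2}Y$ therefore satisfy
\[
\sum_i\min\{\nu_i^2,\tau_j^2/4\}\ge\tau_j^2j/8 .
\]
Multiply $W^{1/2}\xi$ on the left by the contraction that truncates these singular values at $\tau_j/2$.
This does not increase the norm, and the result has the form $MZ-w$ with $\norm M\le\tau_j/2$ and
$\norm M_F^2\ge\tau_j^2j/8$. Since $j\ge\ell$, \eqref{eq:rv} shows that, except with probability
$2e^{-c_1\ell/2}$,
\begin{equation}\label{eq:left}
\Lambda\,\xi^TW\xi\ge\Lambda\tau_j^2j/32\ge c_2\min\{K,K^3/m^2\}.
\end{equation}
Here $c_2>0$ is absolute. The last step uses $j\ge K/10$ when $\Lambda=1$, and $\Lambda=K^4$ otherwise. For
$c<c_2/(2C_2)$, the bounds \eqref{eq:right} and \eqref{eq:left} together exclude \eqref{eq:reveal}.

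\emph{Step 4: conclusion.} By a union bound over the queries of the reference run, the conditional
probability that any is revealing is at most $0.01+2^{q+1}e^{-c_1\ell/2}=0.01+o(1)$. The subspace of
$\ker A'$ orthogonal to $\widehat x^\circ$ is determined by the data and has dimension at least $p-m-1$.
The vector $\xi_\perp$ is still standard Gaussian given the data. Projecting onto this subspace gives
$\dist(\widehat x^\circ,x^*)\ge0.9$ with probability $1-o(1)$.

Return to the original law, under which $0<\norm{x^*}^2\le3$ with probability $1-o(1)$. This bound and
$\dist(\widehat x,x^*)\ge0.9$ hold together with probability at least $0.96-o(1)\ge0.9$. By averaging, the
same is true for some fixed $(\xi,\theta)$. For that choice, $0.9\ge\norm{x^*}/2$ and
$\ip u{x^*}=2\alpha\ge\alpha\norm{x^*}$.
\end{proof}

It remains to prove the spectral lemma. Its proof uses sums of principal minors as in Blekherman et al.\
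\cite{bdss}, and a bound on ratios of elementary symmetric polynomials from Guruswami and Sinop \cite{gs}.

\begin{lemma}\label{lem:spectral}
Let $Q$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_{p-1}\ge0$ and $-1$, and let $v$ be a
unit eigenvector for $-1$. Suppose $x^TQx\ge0$ on $\M_0$. Then $\lambda_\ell\ge p$ or
$\sum_i\min\{\lambda_i,1\}\ge s/2$. Consequently $Q\succeq\Lambda W-vv^T$, where $0\preceq W\preceq I_p$,
$\tr W\ge j$, and $(\Lambda,j)$ is $(p,\ell)$ or $(1,s/2)$.
\end{lemma}

\begin{proof}
Let $v_i$ be orthonormal eigenvectors for the $\lambda_i$. The last claim follows from the first by taking
$W=\sum_{i\le\ell}v_iv_i^T$ or $W=\sum_i\min\{\lambda_i,1\}v_iv_i^T$. To prove the first, assume
$\lambda_\ell<p$.

Let $U=[v,v_1,\dots,v_{\ell-1}]$, and choose $\ell$ rows of $U$ with the largest absolute determinant. By
Cramer's rule, every row of $U$ is a combination of these with coefficients in $[-1,1]$. Let $x$ be a unit
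$s$-sparse vector, and take $x'$ from (P). There is then a vector $w$, supported on the chosen rows, with
\[
U^Tw=U^T(x-x'),\qquad \norm w_\infty\le\norm{x-x'}_1\le p^{-7/2}.
\]
The vector $z=x'+w-x$ satisfies $x+z\in\M_0$, $U^Tz=0$ and $\norm z\le2p^{-3}$. Hence
$\norm{Qz}\le\lambda_\ell\norm z\le2p^{-2}$, and
\[
0\le(x+z)^TQ(x+z)\le x^TQx+6p^{-2}.
\]

So all $s\times s$ principal submatrices of $Q+6p^{-2}I_p$ are positive semidefinite. This matrix has
eigenvalues $\mu_i=\lambda_i+6p^{-2}>0$ and $-\nu$, where $\nu=1-6p^{-2}$. The sum of its $s\times s$
principal minors is the $s$th elementary symmetric polynomial of its eigenvalues. Writing $E_j$ for the
$j$th elementary symmetric polynomial of the $\mu_i$, we get $E_s-\nu E_{s-1}\ge0$, with $E_{s-1}>0$.

We claim that $\sum_i\min\{\mu_i,\nu\}\ge s\nu$. Let $t$ be the number of $\mu_i$ that exceed $\nu$. The
claim is clear if $t\ge s$. Otherwise each monomial of $E_s$ has at least $s-t$ factors that are at most
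$\nu$, so
\[
(s-t)\,\nu E_{s-1}\le(s-t)E_s\le E_{s-1}\sum_{\mu_i\le\nu}\mu_i ,
\]
and the claim follows. Finally, $\sum_i\min\{\lambda_i,1\}\ge s\nu-6/p\ge s/2$.
\end{proof}

\noindent\textbf{Remark.} The same argument shows that line 3 of Algorithm~\ref{alg} cannot be replaced by
projections. Fix $a\ge1$, and take $\alpha=0$, $m\le K^a$, $p=\lceil K^{2a+4}\rceil$ and $n\ge K^2p^6$. The
change of law in Step 2 and the bound \eqref{eq:right} remain valid, with $C_2$ depending on $a$. For
$B=I_n$ all the $\lambda_i$ are equal, so Lemma~\ref{lem:spectral} gives $\lambda_i\ge s/(2p)$. On the
event $\norm\xi^2\ge p/2$, a revealing query then has $\ip v\xi^2\ge s/8$. This contradicts
\eqref{eq:right} when $q$ is at most a small multiple of $K/\log K$, depending on $a$.

\begin{thebibliography}{99}\small
\bibitem{hyder} R.~Hyder, V.~Shah, C.~Hegde and M.~S.~Asif, ``Alternating phase projected gradient descent
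with generative priors for solving compressive phase retrieval,'' ICASSP, 2019. arXiv:1903.02707.
\bibitem{lgs} Z.~Liu, S.~Ghosh and J.~Scarlett, ``Towards sample-optimal compressive phase retrieval with
sparse and generative priors,'' NeurIPS, 2021. arXiv:2106.15358.
\bibitem{bora} A.~Bora, A.~Jalal, E.~Price and A.~Dimakis, ``Compressed sensing using generative models,''
ICML, 2017.
\bibitem{shah} V.~Shah and C.~Hegde, ``Solving linear inverse problems using GAN priors: An algorithm with
provable guarantees,'' ICASSP, 2018.
\bibitem{hand} P.~Hand, O.~Leong and V.~Voroninski, ``Phase retrieval under a generative prior,'' NeurIPS,
2018.
\bibitem{gpca} Z.~Liu, J.~Liu, S.~Ghosh, J.~Han and J.~Scarlett, ``Generative principal component
analysis,'' ICLR, 2022.
\bibitem{lwl} Z.~Liu, X.~Wang and J.~Liu, ``Misspecified phase retrieval with generative priors,'' NeurIPS,
2022. arXiv:2210.05571.
\bibitem{null} P.~Chen, A.~Fannjiang and G.-R.~Liu, ``Phase retrieval with one or two diffraction patterns
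by alternating projections of the null vector,'' arXiv:1510.07379.
\bibitem{taf} G.~Wang, G.~Giannakis and Y.~Eldar, ``Solving systems of random quadratic equations via
truncated amplitude flow,'' IEEE Trans.\ Inf.\ Theory, 2018.
\bibitem{bahmani} S.~Bahmani and J.~Romberg, ``Phase retrieval meets statistical learning theory: A
flexible convex relaxation,'' AISTATS, 2017.
\bibitem{phasemax} T.~Goldstein and C.~Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' IEEE
Trans.\ Inf.\ Theory, 2018.
\bibitem{bpp} G.~Bresler, S.~M.~Park and M.~Persu, ``Sparse PCA from sparse linear regression,'' NeurIPS,
2018.
\bibitem{bdt} R.-D.~Buhai, J.~Ding and S.~Tiegel, ``Computational-statistical gaps for improper learning in
sparse linear regression,'' arXiv:2402.14103.
\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi, ``Lasso with latents: Efficient estimation,
covariate rescaling, and computational-statistical gaps,'' arXiv:2402.15409.
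\bibitem{jagatap} G.~Jagatap and C.~Hegde, ``Sample-efficient algorithms for recovering structured signals
from magnitude-only measurements,'' IEEE Trans.\ Inf.\ Theory, 2019.
\bibitem{solt} M.~Soltanolkotabi, ``Structured signal recovery from quadratic measurements: Breaking sample
complexity barriers via nonconvex optimization,'' IEEE Trans.\ Inf.\ Theory, 2019.
\bibitem{chenmaleki} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations:
A unified framework,'' arXiv:2609.02120.
\bibitem{vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,''
arXiv:1011.3027.
\bibitem{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi, ``Theory of classification: A survey of some recent
advances,'' ESAIM Probab.\ Stat., 2005.
\bibitem{kamath} A.~Kamath, S.~Karmalkar and E.~Price, ``On the power of compressed sensing with generative
models,'' ICML, 2020.
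\bibitem{telgarsky} M.~Telgarsky, ``Benefits of depth in neural networks,'' COLT, 2016.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,''
Electron.\ Commun.\ Probab., 2013.
\bibitem{bdss} G.~Blekherman, S.~Dey, K.~Shu and S.~Sun, ``Hyperbolic relaxation of $k$-locally positive
semidefinite matrices,'' arXiv:2012.04031.
\bibitem{gs} V.~Guruswami and A.~K.~Sinop, ``Optimal column-based low-rank matrix reconstruction,'' SODA,
2012.
\end{thebibliography}

\end{document}
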